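# The Price of an Inconsistent Initial Estimator: Sharp Worst-Case Thresholds for Just Identified Indirect Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Just Identified iNdirect Inference estimator (JINI) corrects a simple, possibly inconsistent estimator of $p$ parameters by inverting its expectation. Zhang et al. (2022) proved that JINI, started from an inconsistent root-$n$ estimator, is asymptotically normal when $p^4/n\to0$. We determine how far their theory extends.

Under their conditions, read with constants uniform in $n$, JINI is asymptotically normal when $p^3/n\to0$ and consistent when $p^2/n\to0$. In the worst case, no estimator achieves either property under a weaker growth condition. In particular, their consistency statement for $p/n\to0$ needs a further assumption. On a bounded parameter space and with enough moments, JINI has bias $\mathcal O(p^{3/2}/n)$ for $\log n\ll p\le n^{1/2-\epsilon}$. This order is optimal among estimators with values in the parameter space.

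We then ask when JINI can be computed. Let the parameter space be the unit ball and let the true value have norm at most $r$. Suppose that, throughout the ball, the limit of the initial estimator has bounded coordinate Hessians and a Jacobian with singular values in $[m,M]$. Put $\kappa=(M/m)\log\{1/(1-r)\}$. If $\kappa<\pi$, identification is automatic and polynomially many simulations suffice for all $p=o(n)$. For every $\kappa>\pi$, there are identified models in which JINI is asymptotically normal, but consistent estimation needs exponentially many simulations in $p$. It remains NP-hard when the code of the model is supplied.

## 1 Introduction

Estimators that ignore an awkward feature of the data, such as rounding or misclassification, are easy to compute but converge to the wrong value. Indirect inference repairs them by finding the parameter under which simulated data reproduce, on average, the observed estimate. Zhang et al. (2022) call the resulting estimator JINI and study it when the dimension $p$ grows with the sample size $n$.

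Their guarantees are much weaker for inconsistent initial estimators than for consistent ones. The condition for asymptotic normality changes from $p/n\to0$ to $p^4/n\to0$. This loss could come from the proof, from JINI, or from the estimation problem. Moreover, the guarantees concern the solution of $p$ nonlinear equations, and leave open whether it can be found at reasonable cost. We answer both questions with upper bounds and matching lower bounds.

### 1.1 A Motivating Example

Let $\mathbf 1$ be the vector of ones and $\iota=p^{-1/2}\mathbf 1$. Write $x_\perp$ for the part of $x$ orthogonal to $\iota$. Suppose that $Y_1,\dots,Y_n$ are independent with distribution $\mathcal N(\theta+\|\theta_\perp\|^2\mathbf 1,I_p)$, where $\theta\in\mathbb R^p$.

The sample mean $\bar Y$ is inconsistent for $\theta$. Its limit is injective, has Jacobian $I_p$ at the origin, and has coordinates whose Hessians have norm 2. JINI equals $\hat\theta=\bar Y-\|\bar Y_\perp\|^2\mathbf 1$. At $\theta=0$,
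$$
\sqrt n\,\iota^{\rm T}\hat\theta\ \sim\ \mathcal N(0,1)-(p/n)^{1/2}\chi^2_{p-1},
$$
with independent terms. The usual normal approximation therefore fails once $p^3$ is comparable to $n$.

Here the defect is easily repaired, since $\hat\theta+(p-1)\mathbf 1/n$ is unbiased. We show that there are models satisfying the same kind of conditions in which no repair exists.

### 1.2 Main Results and Contributions

Our first results concern the conditions of Zhang et al. (2022) for a root-$n$ initial estimator whose finite sample bias has norm $\mathcal O(p^{1/2}/n)$. We take all constants to be uniform in $n$, including the distance from the true value to the boundary. Table 1 summarizes the results. The lower bounds allow any estimator that knows the model and uses the whole sample.

**Table 1.** Guarantees with an inconsistent initial estimator.

| Property | Stated by Zhang et al. | JINI (Theorem 1) | Any estimator, worst case (Theorems 2, 3) |
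|---|---|---|---|
| Consistency | $p/n\to0$ | $p^2/n\to0$ | needs $p^2/n\to0$ |
| Asymptotic normality | $p^4/n\to0$ | $p^3/n\to0$ | needs $p^3/n\to0$ |
| Bias | $\mathcal O(p^2/n)$ | $\mathcal O(p^{3/2}/n)$ | at least $p^{3/2}/(2n)$ |

Our entries in the last row assume $\log n\ll p\le n^{1/2-\epsilon}$, enough moments, and estimators with values in a bounded parameter space.

Our second set of results concerns computation. We impose the derivative and variance bounds on the whole parameter space, taken to be the unit ball, and identify an index $\kappa$ whose critical value is exactly $\pi$.

- For $\kappa<\pi$, injectivity on the set of candidate true values follows from the bounds on the Jacobian. The estimating equation can be solved with polynomially many simulations whenever $p/n\to0$ (Theorem 4).
- For every $\kappa>\pi$, injectivity can fail. Even when it holds, estimation can require exponentially many simulations (Theorem 5) and be NP-hard (Theorem 6).

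### 1.3 Related Work

Indirect inference is due to Gouriéroux et al. (1993). Its use for bias correction was developed by Kuk (1995) and Guerrier et al. (2019), among others. For plug-in estimators in increasing dimension, the familiar barrier to normality is $p^2\asymp n$ (Portnoy, 1988; Lin et al., 2024). The barrier is lower here because curvature is bounded one coordinate at a time.

Nemirovski (2000) and Koltchinskii and Zhilova (2021) proved lower bounds for smooth functionals of a Gaussian mean. For functionals with two bounded derivatives, root-$n$ estimation is possible up to $p\asymp n^{1/2}$, and consistent estimation is possible for $p=o(n)$. Our Lemma 2 is a version of their packing argument, and Theorem 2 adapts that argument to coordinatewise bounds and to bias. Theorem 3 adds a mechanism that turns a small undetectable perturbation into an error of constant size.

On the computational side, the closest work is that of Su et al. (2026). By hiding a direction, a device going back to Nemirovski and Yudin (1983), they showed that deterministic algorithms may need exponentially many queries to find a stationary point in a ball, even with a uniformly nondegenerate Hessian. Exponential cost for well-conditioned equations on a ball is therefore already known. We locate the transition, give a matching algorithm, and prove hardness for randomized procedures and for explicitly given injective maps. Forneron and Zhong (2023) study global convergence of Gauss–Newton iterations under rank conditions. Theorem 5 shows that pointwise bounds on singular values cannot alone ensure fast convergence within a compact parameter space.

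Maps with two-sided bounds on local stretching were studied by John (1968) and Gevirtz (1982). John constructed the local inverses that we use and proved injectivity on the concentric ball of radius $m/M$. Maps that multiply a polar angle are the standard counterexamples in that literature. Theorems 4 and 5 show that the best radius is asymptotic to $\pi m/M$ as $M/m\to\infty$. To our knowledge, neither this constant nor its computational role has appeared before.

Our algorithm combines continuation (Allgower and Georg, 1990) with the update of Broyden (1965), analyzed in the Frobenius norm as in Broyden et al. (1973). The use of list decoding to turn a query bound into NP-hardness is an idea of Dobzinski and Vondrák (2012).

### 1.4 Organization

Section 2 fixes notation. Section 3 improves the guarantees for JINI, and Section 4 shows that the improvements are final. Section 5 treats computation and Section 6 concludes. The assumptions are collected in Section 7, and the supplementary materials contain all proofs.

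## 2 JINI and Gaussian Test Models

A sample of size $n$ is drawn from $F_{\theta_0}$, where $\theta_0\in\Theta\subset\mathbb R^p$. The dimension, the model and $\theta_0$ may vary with $n$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathcal B(x,r)$ for a closed ball.

Under $F_\theta$, the initial estimator $\hat\mu\in\Theta$ has limit $\mu(\theta)$ and expectation $\mu(\theta,n)$. Zhang et al. (2022) denote these by the letter $\pi$, which we reserve for the number. We call $\mu$ the binding function and write $A(\theta)$ for its Jacobian. Then
$$
\hat\mu=\mu(\theta)+b(\theta,n)+v(\theta,n),
$$
where $b(\theta,n)=\mu(\theta,n)-\mu(\theta)$ and $v(\theta,n)$ has mean zero.

JINI solves $\mu(\theta,n)=\hat\mu$. A root may fail to exist, so we let JINI be any estimator $\hat\theta\in\Theta$ with
$$
\|\hat\mu-\mu(\hat\theta,n)\|\le\inf_{\theta\in\Theta}\|\hat\mu-\mu(\theta,n)\|+1/n. \tag{1}
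$$
Every exact root satisfies (1).

Our lower bounds use *Gaussian test models*. In such a model, $\Theta=\mathcal B(0,1)$ and
$$
Y_1,\dots,Y_n\ \overset{\rm iid}{\sim}\ \mathcal N\{\mu(\theta),I_p\},\qquad \sup_{\theta\in\Theta}\|\mu(\theta)\|\le1/2 .
$$
The initial estimator is the naive maximum likelihood estimator that takes the mean to be $\theta$. It is the projection of $\bar Y$ onto $\Theta$.

## 3 JINI under Weaker Growth Conditions

Write $A=A(\theta_0)$ and $v=v(\theta_0,n)$. If each coordinate of $\mu$ has a bounded Hessian, then the Jacobian has a Lipschitz constant of order $p^{1/2}$. So $\mu$ has a stable inverse on a ball with radius of order $p^{-1/2}$. The noise has norm of order $(p/n)^{1/2}$ and fits inside this ball when $p^2/n\to0$. Linearizing the inverse then costs $p^{1/2}\cdot p/n$.

**Theorem 1.** *Suppose that Assumptions A, B, C and D in Section 7 hold and that $p^2/n\to0$.*

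1. *We have $\|\hat\theta-\theta_0\|=\mathcal O_p\{(p/n)^{1/2}\}$ and $\|\hat\theta-\theta_0-A^{-1}v\|=\mathcal O_p(p^{3/2}/n)$.*
2. *If Assumption E also holds and $p^3/n\to0$, then for all unit vectors $s$,*
$$
\sqrt n\,s^{\rm T}(A^{-1}\Sigma A^{-\rm T})^{-1/2}(\hat\theta-\theta_0)\overset{D}{\to}\mathcal N(0,1).
$$
3. *If Assumption B.1 holds with exponent $q$, then $\|\mathbb E(\hat\theta)-\theta_0\|=\mathcal O\{p^{3/2}/n+(p^2/n)^{q/2}\}$.*

With $q=2$, the third result gives the order $p^2/n$ of Theorem 6 of Zhang et al. (2022). If $p\le n^{1/2-\epsilon}$ and $q\ge1/\epsilon$, it gives $p^{3/2}/n$.

## 4 Lower Bounds for All Estimators

A sphere of radius $(p/n)^{1/2}$ contains exponentially many well separated points. We label them with signs that cannot be predicted from the data. A bump in the binding function at each point then makes $\iota^{\rm T}\theta$ depend on the label. Since the bump is shared among $p$ coordinates, its height can be of order $p^{3/2}/n$ while every coordinate Hessian stays bounded.

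Throughout this section, $\Delta=e^{-(p-2)/32}$. Estimators may be randomized and may depend on the model.

**Theorem 2.** *Let $p\ge3$ and $16p^{3/2}\le n$. There are a Gaussian test model and a finite set $\Theta_*\subset\Theta$ with the following properties.*

1. *Assumptions A to E, and B.1 for every $q$, hold uniformly over $\theta_0\in\Theta_*$, with $K=6$. Moreover, $\sup_{\theta\in\Theta}\|4A(\theta)-I_p\|\le4p/\sqrt n$.*
2. *For every estimator $\tilde\theta$, there are $\theta_0\in\Theta_*$ and $s\in\{\iota,-\iota\}$ such that*
$$
\mathrm{pr}_{\theta_0}\{s^{\rm T}(\tilde\theta-\theta_0)\ge p^{3/2}/n\}\ge(1-\Delta)/2 .
$$
3. *If $p\ge2+32\log n$, every estimator with values in $\Theta$ satisfies*
$$
\max_{\theta_0\in\Theta_*}\big|\iota^{\rm T}\{\mathbb E_{\theta_0}(\tilde\theta)-\theta_0\}\big|\ge p^{3/2}/(2n).
$$

Suppose that $p^3/n$ stays away from zero. By the second result, $\sqrt n\,s^{\rm T}(\tilde\theta-\theta_0)$ exceeds a positive constant with probability at least $1/2-o(1)$. This rules out a centered normal approximation with bounded variance.

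By the third result, no analytic, bootstrap or jackknife correction with values in $\Theta$ improves the worst-case bias order of JINI in the range of Table 1. When $p^2/n\to0$, these obstructions occur even though the Jacobian is asymptotically constant on all of $\Theta$.

Once $p$ is of order $n^{1/2}$, the bumps reach height $p^{-1/2}$. The curvature bound allows an increasing function to have slope one at two distant points while rising by only this amount between them. The unpredictable label can then decide between two distant parameter values.

**Theorem 3.** *Let $0<\epsilon\le1/3$, $p\ge3$ and $\epsilon n^{1/2}\le p\le n/16$. There are a Gaussian test model and a finite set $\Theta_*\subset\Theta$ on which Assumptions A to E, and B.1 for every $q$, hold uniformly with $K=\epsilon^{-2}$, and for which every estimator $\tilde\theta$ satisfies*
$$
\max_{\theta_0\in\Theta_*}\mathrm{pr}_{\theta_0}\{|\iota^{\rm T}(\tilde\theta-\theta_0)|\ge1/4\}\ge(1-\Delta)/2 .
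$$

The transition is abrupt. For $p=o(n^{1/2})$, the whole vector is estimated with error $o_p(n^{-1/4})$. For $p\asymp n^{1/2}$, a single linear combination may have no consistent estimator.

Theorem 3 also shows that Theorem 4 of Zhang et al. (2022), which asserts consistency for $p/n\to0$, does not hold as stated. Their proof applies a consistency theorem for a fixed parameter space. When $p$ grows, injectivity and compactness no longer give a modulus of continuity for $\mu^{-1}$ that is free of $p$. Assuming such a modulus restores their argument.

## 5 A Threshold for Computing JINI

We now remove the near flatness behind Theorem 3 by imposing Assumption F. Thus $\Theta=\mathcal B(0,1)$, the true value lies in $\mathcal B(0,r)$, and the singular values of $A(\theta)$ lie in $[m,M]$ throughout $\Theta$. The origin serves as a starting value. Define
$$
\kappa=\frac Mm\log\frac1{1-r}.
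$$

A natural way to compute JINI is to move a target along the segment from $\mu(0)$ to $\hat\mu$ and track its preimage. This requires the segment to stay in $\mu(\Theta)$. The curve $t\mapsto\mu(t\theta_0)$ has speed at most $Mr$, and $\mu(\Theta)$ contains the ball of radius $m(1-rt)$ around its point at time $t$. Seen from a point outside $\mu(\Theta)$, the curve therefore sweeps an angle of at most
$$
\int_0^1\frac{Mr}{m(1-rt)}\,dt=\kappa .
$$
Seen from a point on its chord, it sweeps an angle of at least $\pi$. So the chord lies in $\mu(\Theta)$ when $\kappa<\pi$.

**Theorem 4.** *Suppose that Assumptions C and F in Section 7 hold with $\kappa<\pi$.*

1. *The function $\mu$ is injective on $\mathcal B(0,r)$.*
2. *Let $p/n\to0$. There is an estimator $\tilde\theta$ with $\|\tilde\theta-\theta_0\|=\mathcal O_p\{(p/n)^{1/2}\}$ that uses only $\hat\mu$, the constants $m,M,r,K$, and simulated copies of the initial estimator. It simulates $n^3$ samples at each of $\mathcal O(p^{3/2}+p\log n)$ points of $\Theta$ and performs polynomially many arithmetic operations.*
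3. *If, in addition, $\mu$ is injective on $\Theta$, then $\|\tilde\theta-\hat\theta\|=\mathcal O_p(p^{1/2}/n)=o_p(n^{-1/2})$.*

We have not optimized the polynomial. For the converse, we allow a much larger class of methods. An *$N$-point procedure* sees the full observed sample and chooses up to $N$ points of $\Theta$, adaptively and possibly at random. At each point it is told $\mu$ and its derivatives exactly, and at the end it returns an estimate in $\Theta$. In a Gaussian test model, this includes every method that simulates any number of samples at $N$ parameter values.

**Theorem 5.** *Let $r\in(0,1)$ and $L\arcsin r>\pi$. There are constants $K$ and $\gamma>0$, depending only on $L$ and $r$, and for $3\le p\le n/16$ a family of Gaussian test models $\mu_u$ with true values $\theta_u$, such that the following hold.*

1. *Assumptions A to F hold uniformly over the family, with $M/m=L$. Whenever $p/n\to0$, JINI satisfies $\sqrt n\,s^{\rm T}(\hat\theta-\theta_u)\overset D\to\mathcal N(0,100)$ for all unit vectors $s$.*
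2. *For every $N$-point procedure $\tilde\theta$, which may know the family but not $u$, there is a $u$ with*
$$
\mathrm{pr}(\|\tilde\theta-\theta_u\|\ge\gamma)\ge1-(N+1)e^{-\gamma^2(p-1)/2}.
$$
3. *There is also a Gaussian test model, satisfying Assumptions C and F with the same $m,M,r$, in which two points of $\mathcal B(0,r)$ give the same distribution.*

The difficulty remains when the model is fully disclosed.

**Theorem 6.** *Fix $L$ and $r$ as in Theorem 5, fix an integer $k\ge2$, and let $n=p^k$. Consider a randomized polynomial time algorithm that receives the sample, rounded to $n$ binary places, and a Boolean circuit evaluating the binding function to within $2^{-n}$ at points of $\Theta$ given to that precision. Suppose that, for all large $p$ and every model of the family, it returns $\tilde\theta\in\Theta$ with $\|\tilde\theta-\theta_u\|<\gamma$ with probability at least $1/2$. Then $\mathrm{NP}=\mathrm{RP}$.*

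Given $\kappa>\pi$, put $L=\kappa/\log\{1/(1-r)\}$. Then $L\arcsin r\to\kappa$ as $r\to0$. Taking $r$ small gives the following.

**Corollary 1.** *For every $\kappa>\pi$, Theorems 5 and 6 apply to a family with this value of $\kappa$. If $p/\log n\to\infty$, no method that learns about the model through polynomially many simulations in $n$ is uniformly consistent over that family. The constant $\pi$ in Theorem 4 cannot be increased, either for identification or for computation.*

For a fixed ratio $L=M/m>2$, the problem is tractable when $r<1-e^{-\pi/L}$ and intractable in the worst case when $r>\sin(\pi/L)$. For $L=10$, these radii are about $0.27$ and $0.31$. Their ratio tends to one as $L$ grows.

**Remark 1.** The tractable regime depends on just identification. Take a smooth, injective, unit speed plane curve $(c_1,c_2)$ that equals $(t,0)$ for $t\le r/10$ and makes a U-turn, so that $c_1(r)=0$. For a unit vector $u$, consider Gaussian data in $\mathbb R^{p+1}$ with mean
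$$
\big(\theta+\{c_1(u^{\rm T}\theta)-u^{\rm T}\theta\}u,\ \ c_2(u^{\rm T}\theta)\big).
$$
This map is injective and all singular values of its Jacobian equal one. It equals $(\theta,0)$ when $u^{\rm T}\theta\le r/10$, and its value at $ru$ does not depend on $u$. The proof of the second result of Theorem 5 applies with $\gamma=r/10$. Thus one extra statistic permits exponential cost for every $\kappa>0$.

## 6 Conclusions

Under the conditions of Zhang et al. (2022) with uniform constants, the critical dimensions are $n^{1/3}$ for inference and $n^{1/2}$ for consistency. JINI attains both, so progress beyond them requires stronger assumptions on the model. Under global derivative bounds on a ball, the constant $\pi$ governs both automatic identification and efficient computation.

These are worst-case results, and particular models may behave much better. We have not determined the exact critical radius between $1-e^{-\pi/L}$ and $\sin(\pi/L)$ for a fixed $L$, nor the optimal bias when $p$ is of smaller order than $\log n$.

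## 7 Technical Conditions

The constant $K\ge1$ does not depend on $n$.

**Assumption A.** The set $\Theta$ is compact and convex, and contains $\mathcal B(\theta_0,1/K)$.

**Assumption B.** $\|v(\theta_0,n)\|=\mathcal O_p\{(p/n)^{1/2}\}$.

**Assumption C.** $\sup_{\theta\in\Theta}\|b(\theta,n)\|\le Kp^{1/2}/n$.

**Assumption D.** The function $\mu$ is injective on $\Theta$ and of class $C^2$. The singular values of $A(\theta_0)$ lie in $[1/K,K]$, and $\|\nabla^2\mu_i\|\le K$ on $\mathcal B(\theta_0,1/K)$ for every $i$.

**Assumption E.** There is a covariance matrix $\Sigma=\Sigma(\theta_0,n)$, with eigenvalues in $[1/K,K]$, such that $\sqrt n\,s^{\rm T}\Sigma^{-1/2}\{\hat\mu-\mu(\theta_0)\}\overset D\to\mathcal N(0,1)$ for every sequence of unit vectors $s$.

These correspond to Assumptions S.A to S.E of Zhang et al. (2022) with $\alpha=1/2$ and $\beta=1$, the values with which they interpret their results. They ask only that $\theta_0$ be an interior point. We keep its distance to the boundary bounded below.

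**Assumption B.1.** The diameter of $\Theta$ is at most $K$, and $\mathbb E\|v(\theta_0,n)\|^q=\mathcal O\{(p/n)^{q/2}\}$ for a given $q\ge2$.

This assumption is used only for the bias, since a bound in probability does not control an expectation.

**Assumption F.** We have $\Theta=\mathcal B(0,1)$ and $\|\theta_0\|\le r$, and $\mu$ is of class $C^2$ near $\Theta$. For all $\theta\in\Theta$:

- the singular values of $A(\theta)$ lie in $[m,M]$;
- $\|\nabla^2\mu_i(\theta)\|\le K$ for every $i$;
- $\mathbb E\|v(\theta,n)\|^2\le K^2p/n$.

The constants $0<r<1$ and $0<m\le M$ do not depend on $n$.

Assumption F does not include injectivity.

---

# Supplementary Materials

## A Preliminaries

Put $\eta=Kp^{1/2}/n$ and $H=Kp^{1/2}$. On a convex set where $\|\nabla^2\mu_i\|\le K$ for all $i$, each row of the Jacobian is $K$-Lipschitz. Bounding the operator norm by the Frobenius norm gives
$$
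\|A(x')-A(x)\|\le H\|x'-x\|,\qquad \|\mu(x')-\mu(x)-A(x)(x'-x)\|\le\tfrac H2\|x'-x\|^2 . \tag{2}
$$

If $\hat\mu\in\mu(\Theta)$, the infimum in (1) is at most $\eta$ by Assumption C. Since $1/n\le\eta$,
$$
\hat\mu\in\mu(\Theta)\quad\Longrightarrow\quad\|\hat\mu-\mu(\hat\theta)\|\le3\eta . \tag{3}
$$

We also use the following bound (Ball, 1997, Lemma 2.2). If $u$ is uniform on the unit sphere of a $(p-1)$-dimensional subspace, $\|x\|\le1$ and $0<t<1$, then
$$
\mathrm{pr}(u^{\rm T}x\ge t)\le e^{-(p-1)t^2/2}. \tag{4}
$$

**Lemma 1.** *In a Gaussian test model with $p\le n/16$, the following hold uniformly in $\mu$ and $\theta$: $\|b\|\le4p^{1/2}/n$, $\mathbb E\|v\|^2\le p/n$, and $\mathbb E\|v\|^q\le C_q(p/n)^{q/2}$ for every $q\ge2$. Assumption E holds with $\Sigma=I_p$.*

*Proof.* Let $Z=\bar Y-\mu(\theta)\sim\mathcal N(0,I_p/n)$. Projection onto $\Theta$ is a contraction, so $\|\hat\mu-\mu(\theta)\|\le\|Z\|$. This gives the moment bounds.

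Since $\mathbb E\|Z\|\le1/4$, Gaussian concentration gives $\mathrm{pr}(\|Z\|>1/2)\le e^{-n/32}$. Outside this event $\hat\mu=\bar Y$, which gives Assumption E. Finally, $\|\hat\mu-\bar Y\|\le\|Z\|$ always holds. By the Cauchy–Schwarz inequality, $\|b\|\le(p/n)^{1/2}e^{-n/64}\le4p^{1/2}/n$. ∎

## B Proof of Theorem 1

Let $r_0=1/(2KH)\le1/K$ and $t_0=r_0/(4K)$. Both are of order $p^{-1/2}$. Given $y$ with $\|y-\mu(\theta_0)\|\le2t_0$, consider the map
$$
x\mapsto x+A^{-1}\{y-\mu(x)\}\qquad\text{on }\mathcal B(\theta_0,r_0).
$$
By (2), it has Lipschitz constant at most $KHr_0=1/2$. It moves $\theta_0$ by at most $K\|y-\mu(\theta_0)\|\le r_0/2$. So it has a fixed point $x(y)$, and
$$
\mu\{x(y)\}=y,\qquad\|x(y)-\theta_0\|\le2K\|y-\mu(\theta_0)\|.
$$
By injectivity, $x(y)$ is the only preimage of $y$ in $\Theta$.

Let $\mathcal E=\{\|v\|\le t_0\}$. Since $p^2/n\to0$, we have $\mathrm{pr}(\mathcal E)\to1$, and $4\eta\le t_0$ for large $n$. On $\mathcal E$ the point $\hat\mu$ has a preimage, so (3) gives $\|\mu(\hat\theta)-\mu(\theta_0)-v\|\le4\eta$. Hence $\hat\theta=x\{\mu(\hat\theta)\}$ and
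$$
\|\hat\theta-\theta_0\|\le2K(\|v\|+4\eta).
$$
Let $R=\hat\theta-\theta_0-A^{-1}v$. By (2), on $\mathcal E$,
$$
\|R\|\le4K\eta+2K^3H(\|v\|+4\eta)^2 . \tag{5}
$$
This proves the first result.

For the second, put $V=A^{-1}\Sigma A^{-\rm T}$. The matrix $O=V^{-1/2}A^{-1}\Sigma^{1/2}$ is orthogonal, and $\|V^{-1/2}\|$ is bounded. Therefore
$$
\sqrt n\,s^{\rm T}V^{-1/2}(\hat\theta-\theta_0)=\sqrt n\,(O^{\rm T}s)^{\rm T}\Sigma^{-1/2}\{\hat\mu-\mu(\theta_0)\}+\mathcal O_p\{(p^3/n)^{1/2}\},
$$
and Assumption E applies.

For the third, note that $\mathbb E(\hat\theta)-\theta_0=\mathbb E(R)$. By (5), the event $\mathcal E$ contributes $\mathcal O(p^{3/2}/n)$. Outside $\mathcal E$ we have $\|R\|\le K+K\|v\|\le2K(\|v\|/t_0)^q$, and the last expression has expectation $\mathcal O\{(p^2/n)^{q/2}\}$. ∎

## C Proof of Theorems 2 and 3

**Lemma 2.** *Let $p\ge3$ and $0<h\le(p/n)^{1/2}$. There are vectors $w_1,\dots,w_J$ orthogonal to $\iota$, of norm $h$ and at mutual distance at least $h$, and signs $\sigma_1,\dots,\sigma_J$, with the following property. If $\mathbb E_j$ refers to $n$ independent observations from $\mathcal N(w_j/4,I_p)$, then every possibly randomized statistic $T$ with $|T|\le1$ satisfies*
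$$
\frac1J\sum_{j=1}^J\sigma_j\mathbb E_j(T)\le\Delta .
$$

*Proof.* Take a maximal $1$-separated subset of the unit sphere of $\iota^\perp$, and multiply it by $h$. By maximality, every unit vector of $\iota^\perp$ has inner product above $1/2$ with some $w_j/h$. So $J\ge e^{(p-1)/8}$ by (4).

Let $\Lambda_j$ be the likelihood ratio of the $j$th sample distribution with respect to the one with mean zero. Then $\mathbb E_0(\Lambda_j^2)=e^{nh^2/16}\le e^{p/16}$. The average of $\mathbb E_0\{(J^{-1}\sum_j\sigma_j\Lambda_j)^2\}$ over independent uniform signs is therefore at most $e^{p/16}/J\le\Delta^2$. Fix signs for which this bound holds and apply the Cauchy–Schwarz inequality. ∎

### C.1 The common construction

Let $a=p^{1/2}h^2$. For $w\in\iota^\perp$, define
$$
g(w)=a\sum_{j=1}^J\sigma_j\left(1-4\|w-w_j\|^2/h^2\right)_+^3 .
$$
The summands are of class $C^2$ and their supports have disjoint interiors. The function $(1-\|x\|^2)^3_+$ has gradient of norm at most 2. On the unit ball its Hessian is
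$$
-6(1-\|x\|^2)^2I+24(1-\|x\|^2)xx^{\rm T},
$$
which has norm at most 6. Thus
$$
|g|\le a,\quad\|\nabla g\|\le4a/h,\quad\|\nabla^2g\|\le24p^{1/2},\quad g(w_j)=\sigma_ja,\quad\nabla g(w_j)=0 .
$$

Suppose that $0<\tau\le1/4$ and that $\psi$ is an odd $C^2$ function with
$$
0<\psi'\le1,\qquad\psi(\tau)=a,\qquad\psi'(\tau)=1 . \tag{6}
$$
Define
$$
\mu(t\iota+w)=\tfrac14\big[\{\psi(t)-g(w)\}\iota+w\big],\qquad\theta_j=\sigma_j\tau\iota+w_j,\qquad\Theta_*=\{\theta_1,\dots,\theta_J\}.
$$
The map $\mu$ is injective, because its value determines first $w$ and then $t$. On $\Theta$ we have $\|\mu\|\le(1+a)/4\le1/2$. Both theorems assume $p\le n/16$, so $h\le1/4$ and $\|\theta_j\|\le1/2$. Moreover,
$$
\mu(\theta_j)=w_j/4,\qquad A(\theta_j)=I_p/4,\qquad\|\nabla^2\mu_i\|\le\max\Big(6,\ \frac{\sup|\psi''|}{4p^{1/2}}\Big), \tag{7}
$$
where the last bound uses $\iota_i=p^{-1/2}$. Together with Lemma 1, this verifies the assumptions for any $K$ at least as large as the maximum in (7).

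Given an estimator $\tilde\theta$, let $T=1$ if $\iota^{\rm T}\tilde\theta\ge0$ and $T=-1$ otherwise. We have $\sigma_j\mathbb E_j(T)=1-2\,\mathrm{pr}_{\theta_j}(T\ne\sigma_j)$. By Lemma 2, some $j$ has $\mathrm{pr}_{\theta_j}(T\ne\sigma_j)\ge(1-\Delta)/2$. On this event $\sigma_j\iota^{\rm T}\tilde\theta\le0$. Taking $s=-\sigma_j\iota$, we obtain
$$
\mathrm{pr}_{\theta_j}\{s^{\rm T}(\tilde\theta-\theta_j)\ge\tau\}\ge(1-\Delta)/2 . \tag{8}
$$

### C.2 Proof of Theorem 2

Take $h=(p/n)^{1/2}$, $\psi(t)=t$ and $\tau=a=p^{3/2}/n$. Then (6) holds and (7) allows $K=6$. Also $\|4A(\theta)-I_p\|=\|\nabla g\|\le4p/\sqrt n$. The second result is (8).

If $\tilde\theta\in\Theta$, apply Lemma 2 to $T=\iota^{\rm T}\tilde\theta$. This gives
$$
\frac1J\sum_j\sigma_j\,\iota^{\rm T}\{\theta_j-\mathbb E_j(\tilde\theta)\}\ge\tau-\Delta .
$$
For $p\ge2+32\log n$, we have $\Delta\le1/n\le\tau/2$. ∎

### C.3 Proof of Theorem 3

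Take $h=\epsilon p^{-1/2}\le(p/n)^{1/2}$ and $\tau=1/4$. Then $a=\epsilon^2p^{-1/2}\le1/8$. Put $\ell=a/(1-2a)\le1/6$. Let $\chi(x)=\cos^2(\pi x/2)$ for $|x|\le1$, and $\chi(x)=0$ otherwise. Define $\psi(0)=0$ and
$$
\psi'(t)=2a+(1-2a)\,\chi\{(|t|-1/4)/\ell\}.
$$
This derivative is even, of class $C^1$, takes values in $(0,1]$, and equals one at $1/4$. Furthermore,
$$
\psi(1/4)=a/2+(1-2a)\ell/2=a .
$$
So (6) holds. Since $|\psi''|\le\pi/(2\ell)\le2/a$, the maximum in (7) is at most $\max\{6,1/(2\epsilon^2)\}\le\epsilon^{-2}$. The conclusion follows from (8). ∎

## D Proof of Theorem 4

### D.1 An inverse along the chord

The map $\mu$ is locally injective. We repeatedly use the following consequence.

> **(U)** Two continuous maps from a connected set into $\Theta$ coincide if they agree at one point and have the same composition with $\mu$.

Indeed, the set on which they agree is both open and closed.

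Let $S$ be the segment from $\mu(0)$ to $\mu(\theta_0)$. Put $\delta=(1-\kappa/\pi)m(1-r)$, and let $U$ be the open $\delta$-neighborhood of $S$.

**Lemma 3.** *Under Assumption F with $\kappa<\pi$, there is a $(1/m)$-Lipschitz map $G:U\to\operatorname{Int}\Theta$ with*
$$
\mu\circ G=\mathrm{id},\qquad G\{\mu(0)\}=0,\qquad G\{\mu(\theta_0)\}=\theta_0 .
$$
*If $y$ is within $\delta/2$ of $S$, then every $x'$ with $\|x'-G(y)\|<\delta/(2M)$ lies in $G(U)$.*

*Proof.* For $t\in[0,1]$, let $c(t)=\mu(t\theta_0)$ and $\rho(t)=m(1-rt)$. Let $B_t$ be the open ball with center $c(t)$ and radius $\rho(t)$.

*Step 1: local inverses.* For $y\in B_t$, solve $\dot x=A(x)^{-1}\{y-c(t)\}$ with $x(0)=t\theta_0$. The speed is at most $\|y-c(t)\|/m<1-rt$, so the solution remains in $\operatorname{Int}\Theta$ up to time one. Set $G_t(y)=x(1)$. Then $G_t$ is continuous, $\mu\circ G_t=\mathrm{id}$, and $G_t\{c(t)\}=t\theta_0$. By the inverse function theorem, its derivative has norm at most $1/m$.

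*Step 2: an angle bound.* Let $t<t'$, and let $w$ lie on the segment from $c(t)$ to $c(t')$. We claim that
$$
\min_{t\le z\le t'}\frac{\|c(z)-w\|}{\rho(z)}\le\frac\kappa\pi . \tag{9}
$$
Call the minimum $\lambda$ and suppose that $\lambda>0$. The unit vector $\{c(z)-w\}/\|c(z)-w\|$ travels between antipodal points with speed at most $Mr/\{\lambda\rho(z)\}$. Integrating gives $\pi\le\kappa/\lambda$.

*Step 3: the local inverses agree.* Call a pair $t<t'$ bad if $G_t$ and $G_{t'}$ differ somewhere on $B_t\cap B_{t'}$. This intersection is convex, so by (U) they then differ everywhere on it.

If $t'-t<m(1-r)/(Mr)$, then $c([t,t'])\subset B_t$. By (U), $G_t\{c(t')\}=t'\theta_0=G_{t'}\{c(t')\}$, so the pair is not bad. Hence, if bad pairs exist, the infimum $T$ of $t'-t$ over them is positive.

Take $0<\varepsilon<T/2$ and a bad pair with $t'-t<T+\varepsilon$. The two balls intersect, so they share a point $w$ on the segment joining their centers. For $z\in[t+\varepsilon,t'-\varepsilon]$, neither $(t,z)$ nor $(z,t')$ is bad. If $w$ were in $B_z$, we would get $G_t(w)=G_z(w)=G_{t'}(w)$, which is impossible.

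So the ratio in (9) is at least one on $[t+\varepsilon,t'-\varepsilon]$. The ratio is Lipschitz in $z$, with a constant $C$ depending only on $m,M,r$. It is therefore at least $1-C\varepsilon$ on $[t,t']$. For small $\varepsilon$ this contradicts (9). Thus no pair is bad, and the maps $G_t$ define a single map $G$ on $\bigcup_tB_t$.

*Step 4: conclusion.* Apply (9) with $t=0$ and $t'=1$. For each $w\in S$, it gives a ball $B_z$ containing the open ball of radius $\delta$ around $w$. Hence $U\subset\bigcup_tB_t$. Since $U$ is convex, $G$ is $(1/m)$-Lipschitz on it.

For the last claim, follow the segment from $G(y)$ toward $x'$. While it remains in $\Theta$, its image under $\mu$ remains in $U$. By (U), each of these points $x$ equals $G\{\mu(x)\}$ and so is interior to $\Theta$. The segment therefore never meets the boundary, and $x'=G\{\mu(x')\}$. ∎

Lemma 3 applies to every point of $\mathcal B(0,r)$ in place of $\theta_0$. If two such points have the same image, the two resulting maps $G$ have the same domain and agree at $\mu(0)$. They coincide by (U), so the two points are equal. This proves the first result of Theorem 4.

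### D.2 One correction step

Enlarge $K$, if necessary, so that $K>mM/(3\delta)$. Put
$$
\varepsilon=m/100,\qquad h=\varepsilon/H,\qquad\tau_0=m^2/(18H).
$$
Then $h<3\tau_0/m<\delta/(2M)$ and $\tau_0\le\delta/4$. Since $\eta H=K^2p/n\to0$, we may assume that $8\eta H\le\varepsilon^2$ and $24\eta\le\tau_0$.

An *evaluation* at $x$ is the average $\bar\mu(x)$ of $n^3$ fresh simulated copies of the initial estimator. Call it accurate if $\|\bar\mu(x)-\mu(x)\|\le2\eta$. By Assumptions C and F and Chebyshev's inequality, it is inaccurate with probability at most $n^{-2}$, conditionally on the past.

**Lemma 4.** *Let $x\in G(U)$, with $\mu(x)$ within $\delta/2$ of $S$. Let $\|y-\mu(x)\|\le\tau$, where $12\eta\le\tau\le\tau_0$. From $\mathcal O(p)$ accurate evaluations in $\Theta$, one can compute $x'\in G(U)$ with $\|y-\mu(x')\|\le\tau/2$.*

*Proof.* Write $A=A(x)$ and $z=y-\bar\mu(x)$, so that $\|z\|\le2\tau$. If $z=0$, take $x'=x$. Otherwise start from the $p\times p$ matrix $W=0$ and repeat the following steps.

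1. Find a unit vector $d$ and a scalar $\lambda$ with $Wd=\lambda z/\|z\|$. They exist because this homogeneous system has $p$ equations and $p+1$ unknowns, and $d=0$ forces $\lambda=0$.
2. Compute $\xi=\{\bar\mu(x+hd)-\bar\mu(x)\}/h$.
3. If $\|\xi-Wd\|\le3\varepsilon$, stop. Otherwise replace $W$ by $W+(\xi-Wd)d^{\rm T}$.

The evaluation points lie in $\Theta$ by Lemma 3. By (2),
$$
\|\xi-Ad\|\le Hh/2+4\eta/h\le\varepsilon .
$$
An update changes $\|W-A\|_F^2$ by
$$
\|\xi-Ad\|^2-\|Wd-Ad\|^2\le\varepsilon^2-4\varepsilon^2 .
$$
Initially $\|W-A\|_F^2\le pM^2$, so there are at most $pM^2/(3\varepsilon^2)$ updates.

When the loop stops, $\|Ad-\lambda z/\|z\|\,\|\le4\varepsilon$, and hence $|\lambda|\ge m-4\varepsilon=96\varepsilon$. Set $x'=x+\|z\|d/\lambda$. Then
$$
\|x'-x\|\le3\tau/m,\qquad\|A(x'-x)-z\|\le\tau/12 .
$$
Lemma 3 gives $x'\in G(U)$, and (2) gives
$$
\|y-\mu(x')\|\le2\eta+\frac\tau{12}+\frac{9H\tau^2}{2m^2}\le\frac\tau6+\frac\tau{12}+\frac\tau4=\frac\tau2 .\qquad∎
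$$

### D.3 The algorithm

Let $J=\lceil2(M+\delta)/\tau_0\rceil=\mathcal O(p^{1/2})$. Let $y_0,\dots,y_J$ be equally spaced points from $y_0=\bar\mu(0)$ to $y_J=\hat\mu$. The algorithm has two phases.

1. Starting from $x_0=0$, apply Lemma 4 with $\tau=\tau_0$ to the targets $y_1,\dots,y_J$ in turn, obtaining $x_1,\dots,x_J$.
2. Keep the target $\hat\mu$ and apply Lemma 4 with $\tau=\tau_0/2,\tau_0/4,\dots$, for as long as $\tau\ge12\eta$. Return the last point as $\tilde\theta$.

If an operation is undefined, a point leaves $\Theta$, or a loop exceeds its bound, the algorithm returns $0$. It uses $\mathcal O(p^{3/2}+p\log n)=o(n^2)$ evaluations. So, with probability tending to one, all evaluations are accurate and $\|\hat\mu-\mu(\theta_0)\|\le\delta/4$. We work on this event.

Every $y_j$ is within $\delta/4$ of $S$, and consecutive targets are at most $\tau_0/2$ apart. By induction, $x_j\in G(U)$ and $\|y_j-\mu(x_j)\|\le\tau_0/2$. Thus Lemma 4 applies throughout the first phase, and likewise throughout the second. At the end, $\tilde\theta\in G(U)$ and $\|\hat\mu-\mu(\tilde\theta)\|\le12\eta$. The Lipschitz property of $G$ gives
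$$
\|\tilde\theta-\theta_0\|\le\{\|v(\theta_0,n)\|+13\eta\}/m,
$$
which proves the second result.

Finally, $\hat\mu\in U\subset\mu(\Theta)$, so (3) shows that $\mu(\hat\theta)\in U$. If $\mu$ is injective on $\Theta$, then $\hat\theta=G\{\mu(\hat\theta)\}$. Hence $\|\tilde\theta-\hat\theta\|\le15\eta/m$. ∎

## E Proof of Theorem 5

### E.1 The family

Choose rational numbers $D\in(1,2]$, $\phi_1\in(0,\pi/2)$ and $\phi_0>0$ with
$$
D\sin\phi_1\le r,\qquad(L-1)(\phi_1-2\phi_0)>\pi-\phi_1 .
$$
This is possible because $L\arcsin r>\pi$.

Take a nondecreasing $C^2$ function $\omega$ that equals zero on $(-\infty,\phi_0]$, equals one on $[\phi_1-\phi_0,\infty)$, and satisfies $\omega'\le(L-1)/(\pi-\phi_1)$. Smoothing a linear ramp by two narrow moving averages gives such a function, piecewise polynomial with rational knots and coefficients. Put $f(\phi)=\phi+(\pi-\phi_1)\omega(\phi)$. Then
$$
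1\le f'\le L,\qquad f(\phi)=\phi\ \text{ for }\phi\le\phi_0,\qquad f(\phi_1)=\pi .
$$

Let $e_p$ be the last basis vector, and let $u$ be a unit vector orthogonal to it. Every $\theta$ with $e_p^{\rm T}\theta<D$ has a unique representation
$$
\theta=\varrho\sin\phi\;u+(D-\varrho\cos\phi)\,e_p+w,\qquad\varrho>0,\quad|\phi|<\pi/2,\quad w\perp u,e_p .
$$
Let $\Phi_u(\theta)$ be the same expression with $\phi$ replaced by $f(\phi)$. This map opens a thin wedge about an axis just outside $\Theta$, bending the ball into a U shape. Define
$$
\mu_u=\Phi_u/10,\qquad\theta_u=D\sin\phi_1\,(\cos\phi_1\,u+\sin\phi_1\,e_p).
$$
Then $\|\theta_u\|\le r$, and $\theta_u$ has coordinates $\varrho=D\cos\phi_1$, $\phi=\phi_1$ and $w=0$. Fix a rational number $\gamma$ with
$$
0<\gamma\le\min\{(D-1)\tan\phi_0,\ \tfrac12D\sin\phi_1\cos\phi_1\}.
$$

The family has three properties.

- **(P1)** The mean $\mu_u(\theta_u)=D(1+\cos\phi_1)e_p/10$ does not depend on $u$.
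- **(P2)** If $x\in\Theta$ and $u^{\rm T}x<\gamma$, then $\mu_u(\theta)=\theta/10$ for all $\theta$ near $x$. Indeed, at $x$ we have $\tan\phi=u^{\rm T}x/(D-e_p^{\rm T}x)<\tan\phi_0$.
- **(P3)** If $u^{\rm T}x<\gamma$, then $\|x-\theta_u\|>\gamma$, because $u^{\rm T}\theta_u\ge2\gamma$.

### E.2 First result

The function $f$ is increasing and maps $(-\pi/2,\pi/2)$ onto an interval of length $2\pi-\phi_1<2\pi$. So $\Phi_u$ is injective. The singular values of its Jacobian are $f'(\phi)$ and $1$, so we may take $m=1/10$ and $M=L/10$. It preserves the distance to $De_p$, so $\|\mu_u\|\le(2D+1)/10\le1/2$ on $\Theta$.

In an orthonormal basis starting with $u$ and $e_p$, the map $\Phi_u$ is the product of a fixed plane map and the identity. On the closed unit disc, the plane map is injective and of class $C^2$, with invertible Jacobian. By compactness, its second derivatives are bounded and its inverse is Lipschitz. The same then holds for $\mu_u$ on $\Theta$, with constants free of $p$ and $u$. Together with Lemma 1, this verifies Assumptions A to F.

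Since $f'=1$ near $\phi_1$, the map $\Phi_u$ is a rigid motion on a ball of fixed radius around $\theta_u$. Let $p/n\to0$. With probability tending to one, $\hat\mu=\bar Y$, and by (3) both $\hat\mu$ and $\mu_u(\hat\theta)$ lie in the image of that ball. On this event,
$$
\|\hat\theta-\theta_u-10\,O\{\bar Y-\mu_u(\theta_u)\}\|\le30\eta
$$
for a nonrandom orthogonal matrix $O$. As $\sqrt n\,\eta\to0$, the normal limit follows.

### E.3 Second result

Draw $u$ uniformly from the unit sphere of $e_p^\perp$. By (P1), the observed sample can be generated independently of $u$, as can the random bits of the procedure.

Run the procedure on these inputs, answering all its requests with the function $\theta/10$. Let $x_1,\dots,x_N$ be the points it chooses and $x_{N+1}$ its output. They are independent of $u$. By (4), with probability at least $1-(N+1)e^{-\gamma^2(p-1)/2}$, we have $u^{\rm T}x_j<\gamma$ for all $j$.

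On this event, (P2) and induction on $j$ show that the run with the true function $\mu_u$ is identical. Its error exceeds $\gamma$ by (P3). The probability bound holds on average over $u$, and hence for some $u$.

### E.4 Third result

Replace $f$ by the odd function that agrees with it on $[0,\pi/2)$. The bounds on derivatives and norms are unchanged. Now $f(\pm\phi_1)=\pm\pi$, so $\theta_u$ and $\theta_{-u}$ have the same image. ∎

## F Proof of Theorem 6

We use two published results.

- **List decoding** (Guruswami and Sudan, 1999, improving Sudan, 1997). Let $Q$ be prime and let $\mathcal P\subset\mathbb F_Q^2$, where first coordinates may repeat. If $t>(l|\mathcal P|)^{1/2}$, then all polynomials of degree at most $l$ whose graphs contain at least $t$ points of $\mathcal P$ can be listed in time polynomial in $Q$.
- **Unique satisfiability** (Valiant and Vazirani, 1986). If a randomized polynomial time algorithm finds the satisfying assignment of every uniquely satisfiable Boolean formula with probability bounded away from zero, then $\mathrm{NP}=\mathrm{RP}$.

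Take a uniquely satisfiable formula of length $l$. Let $Q$ be the smallest prime above $64l/\gamma^6$, and put $p=Q^2+1$. Index the first $Q^2$ coordinates by $\mathbb F_Q^2$. Identify each assignment with the polynomial of degree less than $l$ that has its bits as coefficients. Let $P$ correspond to the satisfying assignment, and set
$$
u=Q^{-1/2}\sum_{i\in\mathbb F_Q}e_{(i,P(i))}.
$$

*Decoding.* For $x\in\Theta$, let
$$
\mathcal P=\{(i,j):x_{(i,j)}\ge\gamma/(2Q^{1/2})\},
$$
so that $|\mathcal P|\le4Q/\gamma^2$. Suppose that the graph of $P$ contains $t$ points of $\mathcal P$. By the Cauchy–Schwarz inequality, $u^{\rm T}x\le\gamma/2+(t/Q)^{1/2}$. Hence $u^{\rm T}x\ge\gamma$ implies
$$
t\ge\gamma^2Q/4>(l|\mathcal P|)^{1/2}.
$$
List all polynomials of degree at most $l$ through at least $\gamma^2Q/4$ points of $\mathcal P$. Test those that represent assignments against the formula. This routine runs in polynomial time and finds $P$ whenever $u^{\rm T}x\ge\gamma$.

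*Evaluating the model.* Given $x\in\Theta$, run the routine. If it finds the satisfying assignment, then $u$ is known, and $\mu_u(x)$ can be computed to within $2^{-n}$ in polynomial time from the formulas of Section E.1. If it does not, then $u^{\rm T}x<\gamma$, and $\mu_u(x)=x/10$ by (P2). This program is built from the formula alone, and it can be converted into a circuit in polynomial time.

*The reduction.* By (P1), the distribution of the sample is known without knowing $u$. Its rounded version can be generated in polynomial time to within total variation distance $1/4$. Give this sample and the circuit to the algorithm.

With probability at least $1/4$, the algorithm returns $\tilde\theta\in\Theta$ with $\|\tilde\theta-\theta_u\|<\gamma$. Then $u^{\rm T}\tilde\theta\ge\gamma$ by (P3), and decoding $\tilde\theta$ yields the satisfying assignment. Hence $\mathrm{NP}=\mathrm{RP}$. ∎

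## References

Allgower, E. L. and Georg, K. (1990). *Numerical Continuation Methods: An Introduction*. Springer.

Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1–58. Cambridge University Press.

Broyden, C. G. (1965). A class of methods for solving nonlinear simultaneous equations. *Mathematics of Computation*, 19:577–593.

Broyden, C. G., Dennis, J. E., and Moré, J. J. (1973). On the local and superlinear convergence of quasi-Newton methods. *Journal of the Institute of Mathematics and its Applications*, 12:223–245.

Dobzinski, S. and Vondrák, J. (2012). From query complexity to computational complexity. In *Proceedings of the 44th ACM Symposium on Theory of Computing*, 1107–1116.

Forneron, J.-J. and Zhong, L. (2023). Convexity not required: Estimation of smooth moment condition models. arXiv:2304.14386.

Gevirtz, J. (1982). Injectivity of quasi-isometric mappings of balls. *Proceedings of the American Mathematical Society*, 85:345–349.

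Gouriéroux, C., Monfort, A., and Renault, E. (1993). Indirect inference. *Journal of Applied Econometrics*, 8:S85–S118.

Guerrier, S., Dupuis-Lozeron, E., Ma, Y., and Victoria-Feser, M.-P. (2019). Simulation-based bias correction methods for complex models. *Journal of the American Statistical Association*, 114:146–157.

Guruswami, V. and Sudan, M. (1999). Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Transactions on Information Theory*, 45:1757–1767.

John, F. (1968). On quasi-isometric mappings, I. *Communications on Pure and Applied Mathematics*, 21:77–110.

Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 57:351–386.

Kuk, A. Y. C. (1995). Asymptotically unbiased estimation in generalized linear models with random effects. *Journal of the Royal Statistical Society, Series B*, 57:395–407.

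Lin, L., Su, F., Mou, W., Ding, P., and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics*, Lecture Notes in Mathematics 1738. Springer.

Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *The Annals of Statistics*, 16:356–366.

Su, H., Zhang, L., and Zhao, J. (2026). First-order optimization under uniform nondegeneracy: Geometry, computation, and information. arXiv:2609.06946.

Sudan, M. (1997). Decoding of Reed Solomon codes beyond the error-correction bound. *Journal of Complexity*, 13:180–193.

Valiant, L. G. and Vazirani, V. V. (1986). NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47:85–93.

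Zhang, Y., Ma, Y., Orso, S., Karemera, M., Victoria-Feser, M.-P., and Guerrier, S. (2022). Just identified indirect inference estimator: Accurate inference through bias correction. arXiv:2204.07907.
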